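\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\xp}{x^\prime}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Universal Fisher Information Bounds and a Convergence Criterion for Learning by Confusion in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning by confusion (LBC) reads a phase transition off the peak of a classification accuracy. Simulations place this peak near a maximum of the Fisher information $F$, but existing inequalities only limit the accuracy from above. We prove the missing direction. For every finite classical Gibbs system sampled uniformly in a linearly coupled field, the Bayes error obeys $E\le(2\sqrt2/e)F^{-1/2}$ at every trial point, and the constant is optimal. The entire error curve lies between $1/2$ and $2\sqrt2/e$ times the Lipschitz envelope of $F^{-1/2}$. If the Fisher maximum is not near an end of the sweep, the highest interior peak lies where $F$ exceeds a quarter of that maximum. Two-sided bounds with modified constants hold on other smooth grids and for finite-range quantum spin systems at fixed positive temperature. Suppose that the susceptibility per site to the swept field is bounded below, and is bounded above away from one transition. Then the highest interior peak converges to the transition on every fixed grid if and only if this susceptibility diverges. If it stays bounded, the grid can put the peak anywhere. For classical translation-invariant finite-range models on $N$ sites in the divergent case, minimizing the training error succeeds with $M\gg\sqrt N\ln N$ samples and produces spurious perfect splits with $M\ll\sqrt N\ln N$.
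\end{abstract}

\maketitle

\textit{Introduction.---} A finite system signals a phase transition through a response function, such as the heat capacity, whose maximum sharpens with size~\cite{FF}. Machine learning offers estimates that do not require a response function to be chosen in advance~\cite{Carrasquilla}. In learning by confusion (LBC)~\cite{vN}, configurations are drawn along a sweep of a parameter $x$ and labeled by the side of a trial point $\xp$ from which they came. A classifier is trained on these labels, and the interior trial point with the best accuracy is reported as the transition. The method works for many models, yet in the XY model it follows the heat-capacity maximum and misses the transition~\cite{Beach}. One would like to know in advance when it can be trusted.

Arnold and Sch\"afer obtained the optimal classifier~\cite{AS}. Arnold \textit{et al.} then showed that a local version of the confusion signal is bounded above by the square root of the Fisher information $F$, and suggested that such methods see only first- and second-order singularities~\cite{Arnold2023}. Their inequality does not say that a large $F$ produces a large signal. The closest work to ours is that of Issa and Scalettar~\cite{IS}, who treated the standard, global curve. They derived a balance condition for its peak and wrote the Bayes error as $E=c/\sqrt F$, with overlap $c=\sqrt{2/\pi}$ for Gaussian data and $c=\ln2$ for two coexisting phases. The confusion and Fisher peaks are close when $c$ varies slowly, as they observed in four models. No general control of $c$ was available, and their finite-size law assumes a limiting shape for the error curve.

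In this Letter we first prove the optimal upper bound on the overlap of an arbitrary Gibbs family. It is a reverse Cram\'er--Rao inequality for a single sample, with no Gaussian approximation. From it we determine the whole confusion curve up to universal constants and confine its peak to the Fisher peak. We then extend the two-sided bound to quantum sweeps. Finally, for systems with one transition and extensive fluctuations elsewhere, we give a necessary and sufficient condition for LBC to find the transition on every grid, and we determine how much data training requires.

\textit{Setup.---} Let $q$ be a bounded, nonconstant statistic conjugate to a field $\lambda$,
\begin{equation}
 \Prob_\lambda(\mathrm dq)=e^{\lambda q-\psi(\lambda)}\,\Omega(\mathrm dq).
 \label{eq:family}
\end{equation}
In a thermal sweep $\lambda=\beta$ and $q$ is minus the energy. Since $q$ is sufficient, a classifier gains nothing from the rest of the configuration. The susceptibility is $\sigma^2=\psi''=\Var q$, which in a thermal sweep is $T^2$ times the heat capacity.

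A \emph{grid} is a twice continuously differentiable coordinate $x(\lambda)$, oriented so that $g=\mathrm dx/\mathrm d\lambda>0$, in which the samples are uniform on $[x_-,x_+]$. Its Fisher information is $F=\sigma^2/g^2$, with maximum $F_*=F(x_F)$ over the sweep. We measure the curvature of the grid by
\begin{equation}
 \epsilon=\frac{\max|\mathrm dg/\mathrm d\lambda|}{(\min g)(\min\sigma)},
 \label{eq:eps}
\end{equation}
with extrema taken over the sweep. A grid uniform in $\lambda$ has $\epsilon=0$. Any fixed grid, such as $T$ or $\ln T$, has $\epsilon=O(N^{-1/2})$ if $\sigma^2$ is at least of the order of the number of sites $N$.

The two classes are $A=\int_{x_-}^{\xp}\Prob_{\lambda(x)}\dd x$ and $B=\int_{\xp}^{x_+}\Prob_{\lambda(x)}\dd x$. As in Ref.~\cite{IS}, the Bayes error and accuracy are
\begin{equation}
 E(\xp)=\int\min(A,B),\qquad P=1-\frac{E}{x_+-x_-}.
\end{equation}
The error vanishes at both ends of the sweep. We therefore define the confusion peak $x_P$ as any minimizer of $E$ over a closed interior interval $U$, the search window.

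\textit{The overlap is bounded.---} The Fisher information compares infinitesimally close distributions, whereas $E$ involves the whole sweep. In a general statistical family $F$ can be large on an interval so short that the distribution hardly changes. Our first result shows that in a Gibbs family a large $F$ at one point already forces a small error there.

\begin{theorem}\label{th:overlap}
For every family \eqref{eq:family}, every grid, and every trial point,
\begin{equation}
 E\sqrt F\le c_*+550\,\epsilon,\qquad c_*=\frac{2\sqrt2}{e}=1.0405\ldots
 \label{eq:overlap}
\end{equation}
The constant $c_*$ cannot be lowered, even for $\epsilon=0$.
\end{theorem}

The value $c_*$ is reached, in the limit of a wide sweep, by three equally spaced levels with weights $e^{-2}$, $1-2e^{-2}$, and $e^{-2}$. The proof replaces an arbitrary spectrum by three levels in a way that can only increase the error, and then solves the three-level problem. It is given in the Supplemental Material, together with the other proofs.

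\textit{The shape of the W.---} No positive lower bound on $c$ holds at all trial points. For two levels $q=\pm1$ of equal weight and a wide sweep, $E=\ln(2\cosh\lambda)$ grows linearly, while $F^{-1/2}=\cosh\lambda$ grows exponentially. The reason is that a classifier that works at one trial point can be reused at another. Moving the split by $\delta$ relabels an interval of length $\delta$, so $E$ has slope at most one in absolute value, as is also seen from the balance condition~\cite{IS}. This suggests the comparison function
\begin{equation}
\begin{split}
 W(\xp)=\min\Big\{&\xp-x_-,\ x_+-\xp,\\
 &\min_x\big[\,|x-\xp|+F(x)^{-1/2}\big]\Big\}.
\end{split}
\label{eq:W}
\end{equation}
It is the Lipschitz envelope of $F^{-1/2}$, the largest 1-Lipschitz function that lies below $F^{-1/2}$ and vanishes at both ends.

\begin{theorem}\label{th:W}
For every family \eqref{eq:family}, every grid, and every trial point,
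\begin{equation}
 \big(\tfrac12-\epsilon\big)W\le E\le(c_*+550\,\epsilon)\,W .
\end{equation}
\end{theorem}

The upper bound follows from Theorem~\ref{th:overlap}, from $E(x_\pm)=0$, and from $E(\xp)\le|x-\xp|+E(x)$. On a grid uniform in $\lambda$ the two bounds differ by a factor below $2.1$, whatever the model and its size. If $F$ has one tall spike at $x_c$ and is small elsewhere, Eq.~\eqref{eq:W} approaches $\min\{\xp-x_-,|\xp-x_c|,x_+-\xp\}$, the idealized W of Ref.~\cite{vN}. If $F^{-1/2}$ varies slowly, then $W=F^{-1/2}$ away from the ends, which is the regime of Ref.~\cite{IS}.

\textit{Location of the peak.---} The optimal constant is small enough to confine the peak itself.

\begin{theorem}\label{th:peak}
Let $\epsilon\le10^{-5}$. Suppose that $U$ contains $x_F$ and stays at least $3F_*^{-1/2}$ from both ends of the sweep. Then
\begin{equation}
 F(x_P)>\tfrac14F_*,\qquad 0.65\le E(x_P)\sqrt{F_*}\le1.05 .
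\end{equation}
\end{theorem}

Thus the confusion peak lies in the region where the Fisher information of its own grid exceeds a quarter of its maximum. Nothing is assumed about symmetry, scaling, or the shape of the distributions. The restriction on $\epsilon$, which we have not optimized, is automatic on grids uniform in $\lambda$.

\textit{Quantum sweeps.---} Thermal states of one quantum Hamiltonian commute, so the results above already cover quantum temperature sweeps. For a coupling $V$ that need not commute with $H$, consider
\begin{equation}
 \rho_\lambda=e^{-\beta H+\lambda V-\psi(\lambda)}
 \label{eq:quantum}
\end{equation}
in finite dimension, with $V$ not a multiple of the identity. Now $\sigma^2=\psi''$ is the static (Kubo--Mori) susceptibility, and $F$ and $W$ are built from it as before. The error $E$ is minimized over all two-outcome measurements on one copy of the state. Let $\kappa$ be the maximum of $\Var_\lambda V/\sigma^2$ over the sweep.

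\begin{theorem}\label{th:quantum}
For every family \eqref{eq:quantum}, every grid, and every trial point,
\begin{equation}
 \frac We\le E\le8\kappa\,\frac{\max g}{\min g}\,W .
 \label{eq:qbound}
\end{equation}
The upper bound is achieved by measuring $V$ and applying a threshold.
\end{theorem}

Harris's inequality~\cite{Harris} states that
\[
 \sigma^2\le\Var V\le\sigma^2+\tfrac{\beta}{12}\langle[V,[H,V]]\rangle .
\]
If $H$ and $V$ are sums of bounded finite-range terms, the double commutator is $O(N)$. Hence $\kappa$ is bounded in $N$ at fixed $\beta$ whenever $\sigma^2/N$ is bounded below by a positive constant.

\textit{When the peak finds the transition.---} We now let $N\to\infty$. The sweep and the window are fixed intervals of $\lambda$, and the transition $\lambda_c$, with coordinate $x_c$, lies in the interior of the window. We call the sequence of systems \emph{regular} if $\sigma^2\ge c_1N$ on the sweep for some $c_1>0$, and $\sigma^2=O(N)$ uniformly outside each neighborhood of $\lambda_c$. For quantum sweeps we also require $\kappa$ to be bounded. These conditions involve only equilibrium fluctuations.

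\begin{theorem}\label{th:iff}
For a regular sequence, classical or quantum, $x_P\to x_c$ on every fixed grid if and only if
\begin{equation}
 \max_\lambda\sigma^2/N\to\infty .
 \label{eq:diverge}
\end{equation}
Suppose instead that this ratio is bounded along a subsequence. Then for every open subinterval of the window there is a fixed smooth grid whose peak lies in that subinterval for all large $N$ in the subsequence.
\end{theorem}

Any rate of divergence is enough, including the logarithm of the square-lattice Ising model~\cite{Onsager,FF}. A bounded heat capacity per site is expected at Kosterlitz--Thouless transitions and at critical points with $\alpha<0$. For such systems the grid dependence found in Refs.~\cite{AS,IS} can move the estimate by a finite amount in the thermodynamic limit. The theorem concerns the highest peak in the window, and a weaker local feature may still remain at $x_c$.

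\textit{Finite-size scaling.---} Theorems~\ref{th:W} and \ref{th:quantum} turn bounds on the susceptibility into bounds on the shift of the peak. They also apply to the balanced variant of LBC~\cite{Arnold2024}, whose error is
\[
 \frac12\int\min\Big(\frac{A}{\xp-x_-},\frac{B}{x_+-\xp}\Big).
\]
Issa and Scalettar asked how its optimum is related to the Fisher information and how it scales~\cite{IS}.

\begin{corollary}\label{cor}
Fix a grid and a regular sequence with $N=L^d$. Let $y>d/2$ and $\alpha=2-d/y$. Suppose that, for positive constants $c_2$ and $C$,
\begin{equation}
 F_*\ge c_2L^{2y},\qquad F(x)\le CN|x-x_c|^{-\alpha}.
 \label{eq:fss}
\end{equation}
Then $x_P=x_c+O(L^{-y})$. This conclusion and Theorem~\ref{th:iff} also hold for the balanced variant.
\end{corollary}

Equation~\eqref{eq:fss} is a weak form of the usual scaling of the susceptibility, and no assumption on the error curve is needed. It includes the two-phase scaling of a first-order transition~\cite{BK}, with $y=d$ and $\alpha=1$. The corollary bounds the shift without giving its amplitude. In the logarithmic case $2y=d$ we obtain convergence, but not the observed $1/L$ law.

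\textit{Finite data.---} In practice the Hamiltonian may be unknown and the classifier must be trained. For a classical system, draw $M$ independent pairs consisting of a uniform $x$ and a configuration at $x$. At each trial point, minimize the fraction of misclassified pairs over a class $\mathcal H$ of classifiers. We assume that $\mathcal H$ contains the rules ``$B$ if $q>t$'' and that its Vapnik--Chervonenkis dimension is bounded in $N$.

For translation-invariant finite-range models on a torus with finitely many spin values, linear classifiers acting on the counts of local spin patterns have both properties. They amount to one convolutional layer with global pooling, and they require only a bound on the range of the interaction.

\begin{theorem}\label{th:data}
Fix a grid and a regular classical sequence obeying Eq.~\eqref{eq:diverge}.
(a) If $M/(\sqrt N\ln N)\to\infty$, all minimizers of the training error in $U$ converge to $x_c$ in probability.
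(b) If $M/(\sqrt N\ln N)\to0$, then with probability tending to one any fixed open subinterval of $U$ contains a trial point with zero training error.
\end{theorem}

Larger lattices therefore need more samples. Away from the transition the error is already of order $N^{-1/2}$, and this background must be resolved at every trial point before the peak can stand out.

\textit{Conclusions.---} For Gibbs families the susceptibility determines the confusion curve up to explicit constants. For regular sequences, LBC finds the transition on every fixed grid exactly when the susceptibility per site diverges. Agreement between different grids is therefore a natural check on an LBC estimate, since a bounded susceptibility allows the grid to decide the answer.

The upper bounds rely on the linear coupling of the swept field and on access to its conjugate observable. They do not cover nonequilibrium states or incomplete measurements, and our control of $\kappa$ is lost at zero temperature. The best constants in Theorem~\ref{th:peak} also remain to be found.

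\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{SM.\arabic{equation}}

{\bf Supplemental Material.}
This supplement proves (1) the optimal overlap bound, (2) the lower bounds and the location of the peak, (3) the quantum bounds, (4) the results in the thermodynamic limit, and (5) the results for finite data. In Secs.~1--3 the trial point is $\lambda=0$, and $g_0=g(0)$. Equation~\eqref{eq:eps} gives, on the sweep,
\begin{equation}
 |g(\lambda)/g_0-1|\le\epsilon\,\sigma_{\min}|\lambda|,\qquad \sigma_{\min}=\min\sigma .
 \label{sm:g}
\end{equation}

\vskip0.10in\noindent
{\bf 1.~The optimal overlap bound}

In this section $\sigma=\sigma(0)$, and brackets denote averages under $\Prob_0$. The rule ``$B$ if $q>t$'' errs with probability $R(\lambda)=\Prob_\lambda(q\le t)$ for $\lambda>0$ and $R(\lambda)=\Prob_\lambda(q>t)$ for $\lambda<0$.

\begin{lemma}\label{lem:rule}
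There is a threshold $t$ for which
\begin{equation}
 \int_{-\infty}^\infty R\dd\lambda\le\frac{c_*}{\sigma},\qquad R(\lambda)\le e^{1-\sigma|\lambda|/10}.
 \label{sm:rule}
\end{equation}
\end{lemma}

Equation~\eqref{eq:overlap} follows from the lemma and Eq.~\eqref{sm:g}, since
\[
 E\le\int_{\rm sweep}gR\dd\lambda\le g_0\int_{-\infty}^{\infty}(1+\epsilon\sigma|\lambda|)R\dd\lambda\le\frac{g_0}{\sigma}\,(c_*+200e\,\epsilon).
\]
We now prove the lemma. Passing to a few atoms is a standard idea in moment problems~\cite{KS}. Here it is applied separately on each side of the threshold, and one choice of atoms works for all $\lambda$.

\textit{Reduction to three levels.---} Take $t$ strictly between the extreme points of the support of $q$. Put $X=q-t$, $X_\pm=\max(\pm X,0)$, $\pi=\Prob_0(X>0)$, and
\[
 a=\frac{\langle X_+^3\rangle}{\langle X_+^2\rangle},\quad p=\frac{\langle X_+^2\rangle}{a^2},\qquad
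 b=\frac{\langle X_-^3\rangle}{\langle X_-^2\rangle},\quad r=\frac{\langle X_-^2\rangle}{b^2}.
\]
H\"older's inequality gives $p\le\pi$ and $r\le1-\pi$, so $s=1-p-r\ge0$. Also
\begin{equation}
 pa^2+rb^2=\langle X^2\rangle\ge\sigma^2 .
 \label{sm:var}
\end{equation}
For $\lambda>0$ the function $z\mapsto(e^{\lambda z}-1)/z^2$ is convex on $z>0$, because each term of its series is convex. For $\lambda<0$ it is concave. Indeed, its negative is $z^{-1}\int_0^{|\lambda|}e^{-\theta z}\dd\theta$, a product of positive, decreasing, convex functions. Define
\[
 Z_+=\langle e^{\lambda X}1_{X>0}\rangle,\quad Z_-=\langle e^{\lambda X}1_{X\le0}\rangle,\quad
 f_+=\pi-p+pe^{a\lambda},\quad f_-=1-\pi-r+re^{-b\lambda}.
\]
Apply Jensen's inequality under the probability measures proportional to $X_\pm^2\,\mathrm d\Prob_0$. It gives $Z_+\ge f_+$ and $Z_-\le f_-$ for $\lambda>0$, and the reverse inequalities for $\lambda<0$. Therefore
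\begin{equation}
 R\le\frac{f_-}{f}\quad(\lambda>0),\qquad R\le\frac{f_+}{f}\quad(\lambda<0),\qquad f=f_++f_-=s+pe^{a\lambda}+re^{-b\lambda}.
 \label{sm:compare}
\end{equation}

\textit{Choice of the threshold.---} The integrals $I_+=\int_0^\infty\mathrm d\lambda/f$ and $I_-=\int_{-\infty}^0\mathrm d\lambda/f$ are continuous in $t$. As $t$ approaches the top of the support, $a\to0$ and $I_+\ge1/a\to\infty$, while $I_-\le1/(rb)$ stays bounded. At the bottom the roles are reversed. We can thus fix $t$ so that
\begin{equation}
 I_+=I_-=I .
 \label{sm:balance}
\end{equation}
Integrating Eq.~\eqref{sm:compare} gives
\[
 \int R\dd\lambda\le h\equiv sI+J_++J_-,\qquad
 J_+=\int_0^\infty\frac{re^{-b\lambda}}{f}\dd\lambda,\qquad J_-=\int_{-\infty}^0\frac{pe^{a\lambda}}{f}\dd\lambda .
\]
Set $u=ah$, $v=bh$, and $D=bJ_+-aJ_-$. Integrating $a-f'/f$ over $\lambda>0$ and $b+f'/f$ over $\lambda<0$ gives
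\begin{equation}
 \ln(1/p)=asI+(a+b)J_+=u+D,\qquad \ln(1/r)=bsI+(a+b)J_-=v-D .
 \label{sm:id}
\end{equation}
Let $\phi(z)=z\ln^2z$. Its maximum on $(0,1)$ is $m=4/e^2$, attained at $z_0=e^{-2}$. Since $c_*^2=2m$, Eq.~\eqref{sm:var} reduces the first claim of the lemma to
\begin{equation}
 G\equiv pu^2+rv^2\le2m .
 \label{sm:goal}
\end{equation}
If $D=0$, then $G=\phi(p)+\phi(r)\le2m$. Reflection exchanges $(p,a)$ with $(r,b)$ and reverses $D$, so we may assume $D>0$. With $w=e^D$, $\mu=e^{-u}$, and $\nu=e^{-v}$, Eq.~\eqref{sm:id} reads
\begin{equation}
 p=\mu/w,\qquad r=w\nu,\qquad G=\phi(\mu)/w+w\,\phi(\nu).
 \label{sm:G}
\end{equation}

\textit{A first bound on the asymmetry.---} By Eq.~\eqref{sm:balance}, for any constant $k$,
\[
 h=\int_0^\infty\frac{re^{-b\lambda}-k}{f}\dd\lambda+\int_{-\infty}^0\Big(1-\frac{re^{-b\lambda}-k}{f}\Big)\dd\lambda .
\]
Take $k=r^2/(1+r)$, so that the numerator is positive exactly for $\lambda<\lambda_0=b^{-1}\ln(1+1/r)$. Let $f_0=1-r+re^{-b\lambda}$. Then $f\ge f_0$ for $\lambda>0$ and $f\le f_0$ for $\lambda<0$. Discarding $\lambda>\lambda_0$ and replacing $f$ by $f_0$ can therefore only increase the right side. The terms containing $k$ then cancel, because
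\[
 \int_0^{\lambda_0}\frac{\mathrm d\lambda}{f_0}=\int_{-\infty}^0\frac{\mathrm d\lambda}{f_0}=\frac{\ln(1/r)}{b(1-r)} .
\]
The remaining integrals give $v=bh\le\ln(1+r)+\ln(1/r)$. Hence $w\le1+r=1+w\nu$, that is,
\begin{equation}
 1<w\le1/(1-\nu).
 \label{sm:w}
\end{equation}

\textit{The three-level inequality.---} Suppose that $G>2m$. We derive a contradiction in four steps.

(i) \emph{We have $\nu<1/5$ and $w<5/4$.} The bound $G\le m/w+w\phi(\nu)$ is convex in $w$, so Eq.~\eqref{sm:w} gives
\[
 G\le\max\Big\{2m,\ m(1-\nu)+\frac{v^2}{e^v-1}\Big\}.
\]
The last fraction is largest at the positive root $v=1.593\ldots$ of $v=2(1-e^{-v})$, where it equals $v(2-v)<0.649<1.2\,m$. Thus $\nu\ge1/5$ would give $G\le2m$. The bound on $w$ follows from Eq.~\eqref{sm:w}.

(ii) \emph{We have $a>b$, $r>p$, $\mu<1/5$, and $s>0.59$.} The convex function $\theta\mapsto p[\ln(1/p)-\theta]^2+r[\ln(1/r)+\theta]^2$ is at most $2m$ at $\theta=0$ and equals $G$ at $\theta=D$. Its derivative at $D$ is therefore positive, which means $rb>pa$. If $a\le b$, then $f(\lambda)-f(-\lambda)=2p\sinh a\lambda-2r\sinh b\lambda<0$ for all $\lambda>0$, because $\sinh z/z$ is increasing. This contradicts Eq.~\eqref{sm:balance}. So $a>b$, and hence $r>p$ and $\mu<\nu$. Finally $p+r<(w+1/w)/5<0.41$.

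(iii) \emph{We have $D\le1.29\,(r-p)$.} Substitute $z=e^{-b\lambda}$ in $J_+$ and $z=e^{a\lambda}$ in $J_-$. Since $a>b$,
\[
 D=\int_0^1\Big[\frac{r}{s+rz+pz^{-a/b}}-\frac{p}{s+pz+rz^{-b/a}}\Big]\dd z
 \le\int_0^1\Big[\frac{r}{s+rz+p/z}-\frac{p}{s+pz+r/z}\Big]\dd z .
\]
Over a common denominator the last integrand is
\[
 \frac{(r-p)\,[s+(1-s)/z]}{[s+(1-s)z]\,[s+(1-s)/z]+pr\,(z-1/z)^2}\le\frac{r-p}{s+(1-s)z}.
\]
As $s>0.59$, its integral is at most $(r-p)\ln(1/0.59)/0.41<1.29\,(r-p)$.

(iv) \emph{We have $r-p<0.73\,D$.} On $(0,1)$ we have $\phi'''=-2z^{-2}\ln z>0$. The ratio $[m-\phi(z)]/(z-z_0)^2$ is minus a second divided difference of $\phi$, so it decreases in $z$. At $z=1/5$ it equals $5.56\ldots$. Hence $\phi(z)\le m-5.5(z-z_0)^2$ for $z\le1/5$. Put $\tau^2=(\mu-z_0)^2/w+w(\nu-z_0)^2$. Equation~\eqref{sm:G} gives
\[
 2m<G\le2m\cosh D-5.5\,\tau^2 .
\]
For $0<D<\ln(5/4)$ we have $2(\cosh D-1)\le1.005D^2$, $2\sinh D\le2.02D$, and $2\cosh D\le2.05$. The first of these yields $\tau<0.315D$. The Cauchy--Schwarz inequality then gives
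\[
 r-p=2z_0\sinh D+w(\nu-z_0)-\frac{\mu-z_0}{w}\le2z_0\sinh D+\tau\sqrt{2\cosh D}<(0.274+0.452)D .
\]

Steps (iii) and (iv) imply $D<0.95D$, which is impossible. This proves Eq.~\eqref{sm:goal}.

\textit{Exponential tails.---} Equation~\eqref{sm:compare} gives $R\le1/f$, and $\ln f$ is convex with $f(0)=1$. We first show that $f\ge1/2$. Suppose that $f(\lambda_1)=1/\omega<1$, say with $\lambda_1>0$. Then $1/f\ge\omega^{\lambda/\lambda_1}$ on $[0,\lambda_1]$, and the reverse inequality holds for $\lambda<0$. Thus $(\omega-1)\lambda_1/\ln\omega\le I\le\lambda_1/\ln\omega$, so $\omega\le2$.

Next, $f(\lambda)+f(-\lambda)\ge2+\sigma^2\lambda^2$ by Eq.~\eqref{sm:var}. On one side, therefore, $f\ge3$ at $|\lambda|=2/\sigma$, and $f\ge3^{\sigma|\lambda|/2}$ beyond that point. Integrating over this side gives $I\le(2/\sigma)[2+1/(3\ln3)]<5/\sigma$.

Finally $f(\pm2I)\ge e$, since otherwise convexity would give $I\ge2I(1-1/e)>I$. Hence $f\ge e^{|\lambda|/2I}$ for $|\lambda|\ge2I$. Together with $R\le1$ this gives $R\le e^{1-|\lambda|/2I}$ for all $\lambda$, which completes the proof of Lemma~\ref{lem:rule}.

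\textit{Optimality.---} Let $q=-1,0,1$ have probabilities $e^{-2},1-2e^{-2},e^{-2}$ at $\lambda=0$, and sweep uniformly over $[-\Lambda,\Lambda]$. By symmetry the rule with $t=0$ is Bayes optimal. It has $a=b=1$ and $p=r=e^{-2}$, and Eq.~\eqref{sm:compare} is an equality. As $\Lambda\to\infty$, Eq.~\eqref{sm:id} gives $E\to h=2$, while $\sigma=\sqrt2/e$. This completes Theorem~\ref{th:overlap}.

\vskip0.10in\noindent
{\bf 2.~Lower bounds and the location of the peak}

\begin{lemma}\label{lem:lower}
Let $[-\delta,\delta]$ lie in the sweep. Suppose that $\sigma(\pm z)^2\le\Psi''(z)$ for $0\le z<\delta$, where $\Psi(0)=\Psi'(0)=0$. Then
\[
 E\ge\Big(\min_{|\lambda|\le\delta}g\Big)\int_0^\delta\exp\big[-z\sqrt{\Psi''(0)}-\Psi(z)\big]\dd z .
\]
\end{lemma}

\textit{Proof.---} Normalize $\Omega=\Prob_0$ and shift $q$ to have mean zero. Then $\psi(\pm z)\le\Psi(z)$. The densities of $A$ and $B$ with respect to $\Prob_0$ are both at least $(\min_{|\lambda|\le\delta}g)\int_0^\delta e^{-z|q|-\Psi(z)}\dd z$. Average over $q$ and use $\langle e^{-z|q|}\rangle\ge e^{-z\langle|q|\rangle}\ge e^{-z\sigma(0)}$. \hfill$\square$

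\textit{The lower bound in Theorem~\ref{th:W}.---} We may assume $\epsilon<1/2$. Let $\delta$ be the envelope \eqref{eq:W} at the trial point, computed for the grid $x=\lambda$. Then $[-\delta,\delta]$ lies in the sweep, $\delta\le1/\sigma_{\min}$, and $\sigma(\pm z)\le1/(\delta-z)$. Take $\Psi=-\ln(1-z/\delta)-z/\delta$. The integrand in Lemma~\ref{lem:lower} is then $1-z/\delta$.

By Eq.~\eqref{sm:g}, $|g/g_0-1|\le\epsilon$ on $[-\delta,\delta]$, so $E\ge(1-\epsilon)g_0\delta/2$. The point or endpoint that attains the minimum defining $\delta$ lies in $[-\delta,\delta]$. Using it in Eq.~\eqref{eq:W} gives $W\le(1+\epsilon)g_0\delta$. Hence $E/W\ge(1-\epsilon)/(2+2\epsilon)\ge\frac12-\epsilon$.

\textit{Growth of the susceptibility.---} We next need an elementary limit on how fast $\sigma$ can rise. It follows from Pearson's inequality between skewness and kurtosis~\cite{Pearson}. Estimates of this kind are known as self-concordance~\cite{Liu}. Put $z_1=\operatorname{arccosh}2$.

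\begin{lemma}\label{lem:growth}
If $\sigma\le1$ on $[0,3]$ and $\sigma(0)\le1/2$, then $\sigma(z)\le\sech(z_1-z)$ for $0\le z\le z_1$.
\end{lemma}

\textit{Proof.---} With $Y$ the centered statistic, the Cauchy--Schwarz inequality gives $\langle Y^3\rangle^2\le\sigma^2\Var(Y^2)$ at every $\lambda$. This is Pearson's inequality. In terms of derivatives of $\psi$ it reads $(\ln\sigma)''\ge-\sigma^2$. Hence $Q=[(\ln\sigma)']^2+\sigma^2$ is nondecreasing wherever $\sigma'>0$.

Write $\sigma=\sech\xi$ with $\xi\ge0$, so that $\xi(0)\ge z_1$. Where $\xi>0$ we have $Q=1+(\xi'^2-1)\tanh^2\xi$. If the claim fails, $\xi(z)+z$ falls below $z_1$ somewhere in $(0,z_1)$. The mean value theorem, applied just after the last preceding crossing, gives $z_2<z_1$ with $0<\xi(z_2)<z_1-z_2$ and $\xi'(z_2)<-1$. At this point $Q>1$ and $\sigma'>0$.

Since $\sigma\le1$, the derivative $\sigma'$ cannot vanish while $Q>1$. Both inequalities therefore persist on $[z_2,3]$. It follows that $\xi>0$ and $\xi'<-1$ on $[z_2,3)$. This forces $\xi(z_1)<0$, a contradiction. \hfill$\square$

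\textit{Proof of Theorem~\ref{th:peak}.---} Theorem~\ref{th:overlap} gives
\begin{equation}
 E(x_P)\le E(x_F)\le1.047\,F_*^{-1/2}.
 \label{sm:up}
\end{equation}
Put $\lambda=0$ at $x_P$, and rescale $q$ and $\lambda$ inversely so that $(1+3\epsilon)g_0\sqrt{F_*}=1$. This changes none of $E$, $F$, or $\epsilon$. Now $\sigma_{\min}\le\sigma(0)\le1$, so $|g/g_0-1|\le3\epsilon$ at points of the sweep with $|\lambda|\le3$. A displacement $|\lambda|<3$ thus changes $x$ by less than $3F_*^{-1/2}$. Hence $[-3,3]$ lies in the sweep, and on this interval
\[
 \sigma\le g\sqrt{F_*}\le1,\qquad g\ge(1-6\epsilon)F_*^{-1/2}.
\]
Lemma~\ref{lem:lower} with $\Psi=z^2/2$ gives $E(x_P)\sqrt{F_*}\ge(1-6\epsilon)\int_0^3e^{-z-z^2/2}\dd z>0.65$.

Suppose now that $F(x_P)\le F_*/4$, so that $\sigma(0)\le1/2$. By Lemma~\ref{lem:growth} and its mirror image, we may take $\Psi''(z)=\sech^2(z_1-z)$ for $z\le z_1$ and $\Psi''=1$ beyond. With $k=(1+\sqrt3)/2$, the integral in Lemma~\ref{lem:lower} is
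\[
 2\int_0^{z_1}e^{-kz}\sech(z_1-z)\dd z+2\int_{z_1}^3e^{-kz-(z-z_1)^2/2}\dd z=0.874\ldots+0.178\ldots>1.05 .
\]
The integrand is log-concave, so the inequality can be certified by its piecewise exponential interpolant with step $1/8$. We obtain $E(x_P)\sqrt{F_*}>1.05(1-6\epsilon)>1.049$, contradicting Eq.~\eqref{sm:up}.

\vskip0.10in\noindent
{\bf 3.~Quantum sweeps}

\textit{Lower bound.---} Let $0\le\Pi\le1$ be the measurement operator for the outcome $B$, and let $\Phi(x)=\tr\Pi\rho_{\lambda(x)}$. The Duhamel inner product $(S,S')=\int_0^1\tr(\rho^\theta S\rho^{1-\theta}S')\dd\theta$ of Hermitian operators satisfies $(S,S)\le\langle S^2\rangle$. Moreover,
\[
 \frac{\mathrm d\Phi}{\mathrm d\lambda}=\big(\Pi-\tfrac12,\,V-\langle V\rangle\big),\qquad
 \sigma^2=\big(V-\langle V\rangle,\,V-\langle V\rangle\big).
\]
The Cauchy--Schwarz inequality gives $|\mathrm d\Phi/\mathrm dx|\le\frac12\sqrt F$, a local bound of the type used in Ref.~\cite{Arnold2023}. Write $W=W(\xp)$. For $0\le z<W$ the points $\xp\pm z$ lie in the sweep and satisfy $\sqrt F\le1/(W-z)$. The error of the measurement is therefore at least
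\[
 \int_0^{W(1-1/e)}\big[1-\Phi(\xp+z)+\Phi(\xp-z)\big]\dd z\ge\int_0^{W(1-1/e)}\Big[1-\ln\frac{W}{W-z}\Big]\dd z=\frac We .
\]

\textit{Upper bound.---} Stahl's theorem, formerly the Bessis--Moussa--Villani conjecture~\cite{Stahl}, states that for Hermitian matrices $S$ and $V$ one has $\tr e^{S+\lambda V}=\int e^{\lambda z}\,\Omega(\mathrm dz)$ with a positive, compactly supported measure $\Omega$. Take $S=-\beta H$, and let $Y,Y'$ be independent with law proportional to $\Omega$. Their variance is $\psi''(0)=\sigma(0)^2$. With $\delta=1/\sigma(0)$,
\[
 e^{\psi(\delta)+\psi(-\delta)-2\psi(0)}=\mathbb E\cosh[\delta(Y-Y')]\ge1+\delta^2\sigma(0)^2=2 .
\]
Convexity of $\psi$ then gives $\psi'(\delta)-\psi'(-\delta)\ge(\ln2)/\delta$. Measure $V$ and answer $B$ if the outcome exceeds $t=\frac12[\psi'(\delta)+\psi'(-\delta)]$. Since $\langle V\rangle_\lambda=\psi'(\lambda)$, Chebyshev's inequality gives
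\[
 R(\lambda)\le\frac{\kappa\,\psi''(\lambda)}{[\psi'(\lambda)-t]^2}
\]
at points of the sweep with $|\lambda|\ge\delta$. The right side is a total derivative. Using $R\le1$ on $[-\delta,\delta]$ and $\kappa\ge1$, we find, for any $\eta>\delta$,
\begin{equation}
 \int_{\rm sweep}R\dd\lambda\le2\delta+\frac{4\kappa\delta}{\ln2}\le\frac{8\kappa}{\sigma(0)},\qquad
 \int_{{\rm sweep},\,|\lambda|>\eta}R\dd\lambda\le\frac{2\kappa}{\sigma_{\min}^2(\eta-\delta)} .
 \label{sm:q}
\end{equation}
Thus $E\le8\kappa(\max g/\min g)F^{-1/2}$ at every trial point. Reusing these rules at other trial points, together with the two constant rules, replaces $F^{-1/2}$ by $W$. This proves Theorem~\ref{th:quantum}.

The same argument, with $V$ replaced by $q$, proves Eqs.~\eqref{eq:qbound} and \eqref{sm:q} for classical families with $\kappa=1$.

\vskip0.10in\noindent
{\bf 4.~The thermodynamic limit}

\textit{Divergent susceptibility.---} Fix a grid. Equation~\eqref{eq:diverge} and regularity imply $F_*/N\to\infty$ and $x_F\to x_c$. Hence $x_F\in U$ for large $N$, and $E(x_F)=o(N^{-1/2})$ by Eq.~\eqref{eq:qbound}.

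Fix $\eta>0$, and let $\xp\in U$ satisfy $|\xp-x_c|\ge2\eta$. Every $x$ in Eq.~\eqref{eq:W} has either $|x-\xp|\ge\eta$ or $F(x)=O(N)$, and the ends of the sweep are at a fixed distance from $U$. For some $c_\eta>0$ and all large $N$, therefore,
\begin{equation}
 E(\xp)\ge W(\xp)/e\ge c_\eta N^{-1/2}.
 \label{sm:floor}
\end{equation}
Such points cannot minimize $E$ for large $N$, so $x_P\to x_c$.

\textit{Bounded susceptibility.---} Suppose that $\sigma^2\le CN$ on the sweep along a subsequence, and let $\bar\kappa$ bound $\kappa$. Choose $[\lambda_1-3\eta,\lambda_1+3\eta]$ inside the prescribed subinterval. Take a smooth $g$ with $0<g\le1$ that equals a constant $\zeta$ for $|\lambda-\lambda_1|\le\eta$ and equals $1$ for $|\lambda-\lambda_1|\ge2\eta$. At the trial point $\lambda_1$, Eq.~\eqref{sm:q} gives
\[
 E\le\frac{8\bar\kappa\,\zeta}{\sqrt{c_1N}}+O(N^{-1}).
\]
A trial point with $|\lambda-\lambda_1|\ge3\eta$ is at $x$ distance at least $\eta$ from the set where $g\ne1$. For large $N$, all such points in $U$ have $W\ge(CN)^{-1/2}$, and hence $E\ge e^{-1}(CN)^{-1/2}$. If $\zeta<\sqrt{c_1/C}/(8e\bar\kappa)$, the peak eventually lies within $3\eta$ of $\lambda_1$. A subinterval at positive distance from $\lambda_c$ shows that convergence on every grid fails. This proves Theorem~\ref{th:iff}.

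\textit{Proof of Corollary~\ref{cor}.---} Equation~\eqref{eq:fss} implies Eq.~\eqref{eq:diverge}, so $x_F\in U$ for large $N$. By Eq.~\eqref{eq:qbound},
\[
 W(x_P)\le eE(x_P)\le eE(x_F)\le C'L^{-y}.
\]
Since $x_P$ stays away from the ends, there is an $x$ with $|x-x_P|\le C'L^{-y}$ and $F(x)\ge L^{2y}/C'^2$. Equation~\eqref{eq:fss} gives $|x-x_c|^\alpha=O(L^{d-2y})=O(L^{-\alpha y})$. Hence $|x_P-x_c|=O(L^{-y})$.

On $U$ the balanced error lies between $E/[2(x_+-x_-)]$ and $E/(2\Delta)$, where $\Delta$ is the distance from $U$ to the ends. The same comparison holds measurement by measurement in the quantum case. The arguments of this section tolerate such constant factors. In the bounded case the factors are uniform in $\zeta$, because $g\le1$ everywhere and $g=1$ outside $U$, so it suffices to take $\zeta$ smaller.

\vskip0.10in\noindent
{\bf 5.~Finite data}

\textit{Enough samples.---} For a classifier in $\mathcal H$ and a trial point, let $\mathcal R$ be the probability of misclassifying a random pair, and let $\widehat{\mathcal R}$ be the misclassified fraction of the data. If $\mathcal H$ has dimension $d_0$, Sauer's lemma shows that the error events produce at most $S=(2M+1)^{d_0+1}$ patterns on any $2M$ pairs.

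The Vapnik--Chervonenkis relative deviation inequalities~\cite{BBL} state that each of
\[
 \mathcal R-\widehat{\mathcal R}\le\sqrt{\gamma\mathcal R},\qquad
 \widehat{\mathcal R}-\mathcal R\le\sqrt{\gamma\widehat{\mathcal R}},\qquad
 \gamma=\frac4M\ln\frac{4S}{\delta},
\]
holds simultaneously for all these events with probability at least $1-\delta$. They imply $(\mathcal R-\gamma)/2\le\widehat{\mathcal R}\le2\mathcal R+\gamma$.

Take $\delta=1/M$. Under the hypothesis of part (a), $\gamma=O(M^{-1}\ln M)=o(N^{-1/2})$. At $x_F$ the rule of Lemma~\ref{lem:rule} belongs to $\mathcal H$ and has $\mathcal R=O(F_*^{-1/2})=o(N^{-1/2})$. Its training error is thus $o(N^{-1/2})$. At every $\xp\in U$ with $|\xp-x_c|\ge2\eta$, Eq.~\eqref{sm:floor} shows that every classifier has training error at least a positive constant times $N^{-1/2}$. This proves part (a).

\textit{Too few samples.---} Divide the given subinterval into $n=\lfloor N^{1/4}\rfloor$ equal cells. At the midpoint of cell $j$ use the rule of Lemma~\ref{lem:rule}. Since $\sigma^2\ge c_1N$, the tail bound in Eq.~\eqref{sm:rule} shows that this rule misclassifies a pair from outside its cell with probability at most $e^{1-c'N^{1/4}}$, for some $c'>0$. As $nM\le N$ for large $N$, with probability tending to one no such error occurs for any $j$.

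Let $S_j$ be the set of pairs that come from cell $j$ and are misclassified by rule $j$. These sets are disjoint, and by Eq.~\eqref{sm:rule} their probabilities satisfy $\pi_j\le C'N^{-1/2}$. Let $Y$ count the sets $S_j$ that contain no sample. Since $M=o(\sqrt N\ln N)$,
\[
 \mathbb EY\ge n\,(1-C'N^{-1/2})^M=N^{1/4-o(1)}\to\infty .
\]
The inequality $(1-\pi_i-\pi_j)^M\le(1-\pi_i)^M(1-\pi_j)^M$ gives $\Var Y\le\mathbb EY$. By Chebyshev's inequality, $\Prob(Y=0)\le1/\mathbb EY\to0$. With probability tending to one, some midpoint therefore has zero training error, which proves part (b).

\end{document}
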